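# In Which Order Should Recursive Residuals Be Cumulated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto and Breitung showed that the CUSUM test can gain much power if the recursive residuals are cumulated backward instead of forward. Every other order has the same critical values, so one may ask which order is best. We consider two-sided tests with any nondecreasing boundary and any significance level, and we average local power over the break date. Among all permutations, the backward order maximizes the curvature of the power function at the null hypothesis. It also minimizes, to first order, the probability of missing a large break. At second order, large breaks are found best by taking residuals alternately from the two ends of the sample. Under the usual linear boundary, the forward test misses large breaks more than three times as often as the backward test. For small breaks and small levels it needs $7-3\ln 2\approx 4.92$ times as many observations.

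## 1 Introduction

The CUSUM test of Brown, Durbin and Evans (1975) adds up recursive residuals in chronological order and rejects when the partial sums cross a boundary. Its local power was derived by Ploberger and Krämer (1990). Otto and Breitung (2023) reversed the order of summation. By simulating the limiting distributions, they found that this raises power unless the break occurs early.

Under the null hypothesis, Gaussian recursive residuals are independent and identically distributed. With $n$ residuals, the forward and the backward test are therefore two of $n!$ tests that share their critical values. This paper asks which of them is best.

It is not evident that the answer is the backward test. After a break, the recursive estimator adapts to the new regime, so the mean of the residuals jumps and then decays. For a known break date, the largest expected partial sums come from starting at the break and moving *forward*. The backward test begins with the weakest of the informative residuals. For an unknown date, one might start in the middle, work from both ends, or scatter the early terms over the sample. Moreover, the power of a two-sided test need not increase with the expected partial sums.

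We average power uniformly over the break date, in the tradition of Chernoff and Zacks (1964) and Andrews and Ploberger (1994). We show that the backward test attains, to leading order, the power envelope of all orders, both for small and for large breaks. We also determine the second-order term of the envelope for large breaks, and an order that attains it.

Apart from Otto and Breitung (2023), the closest work we know is Bischoff (2016). He optimizes the design points for a one-sided forward test by comparing drifts pointwise. Curvatures of two-sided boundary crossing tests were studied by Milbrodt and Strasser (1990) and Janssen (1995). Maximizing a curvature over orders is a quadratic assignment problem with two Robinson matrices. Such problems are NP-hard in general (Lafond et al., 2018). Laurent and Seminaroti (2015) solve them when one matrix is Toeplitz, which is not the case here. Our proof instead combines a correlation inequality for a random walk in a widening tube with an explicit dual solution.

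Section 2 introduces the tests. Sections 3 and 4 treat small and large breaks, Section 5 covers multiple regression, and Section 6 concludes. Proofs are in the Appendix. Throughout, $W$ is a standard Brownian motion, $\varphi$ is the standard normal density, and $\mathbb N=\{1,2,\dots\}$.

## 2 The permuted CUSUM process

We first consider the model
$$
y_t=\beta_0+\sigma c\,T^{-1/2}1_{\{t>\tau T\}}+u_t,\qquad u_t\sim NID(0,\sigma^2),\quad t=1,\dots,T,
$$
with break size $c$ and break date $\tau\in(0,1)$. There are $n=T-1$ recursive residuals $w_t=\sqrt{(t-1)/t}\,(y_t-\bar y_{t-1})$, with sample variance $\widehat\sigma^2$. An *order* is a nonrandom permutation $\pi$ of $\{1,\dots,n\}$. The associated test rejects if
$$
\Big|\frac{1}{\widehat\sigma\sqrt n}\sum_{i=1}^j w_{\pi(i)+1}\Big|>b(j/n)\quad\text{for some } j\le n .
$$

**Assumption 1.** The boundary $b:[0,1]\to(0,\infty)$ is nondecreasing and Lipschitz continuous.

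This includes the usual choice $b(r)=\lambda(1+2r)$. For a function $m$ on $[0,1]$, let
$$
a(m)=P\big(|W(r)+m(r)|\le b(r)\text{ for all }r\in[0,1]\big).
$$
All orders have the asymptotic level $\alpha=1-a(0)$.

Put $h_\tau(r)=\tau\ln(r/\tau)1_{\{r\ge\tau\}}$, and let $m_\tau^\pi$ be the piecewise linear function with
$$
m^\pi_\tau(j/n)=\sum_{i=1}^j\Big[h_\tau\Big(\frac{\pi(i)}n\Big)-h_\tau\Big(\frac{\pi(i)-1}n\Big)\Big],\qquad j=0,\dots,n.
$$
By Lemma 1, the power of the test is $1-a(c\,m_\tau^\pi)+o(1)$, uniformly in $\pi$. Three orders play a special role.

| Order | $\pi$ | Limit of $m^\pi_\tau(r)$ |
|---|---|---|
| forward (F) | $1,2,\dots,n$ | $h_\tau(r)$ |
| backward (B) | $n,n-1,\dots,1$ | $h_\tau(1)-h_\tau(1-r)$ |
| alternating (Alt) | $n,1,n-1,2,\dots$ | $h_\tau(r/2)+h_\tau(1)-h_\tau(1-r/2)$ |

Let $\mathcal P_T(\pi,c)$ be the rejection probability integrated over $\tau\in(0,1)$. Its limits for the three orders are denoted by $\mathcal P_F(c)$, $\mathcal P_B(c)$ and $\mathcal P_{Alt}(c)$. The envelope of all orders is
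$$
\mathcal P^*(c)=\limsup_{T\to\infty}\ \max_\pi\ \mathcal P_T(\pi,c).
$$
The maximizing order may depend on $T$, $c$ and $b$.

## 3 Small breaks

Let $\Lambda_n(\pi)$ be the coefficient of $c^2$ in the Taylor expansion at zero of
$$
\int_0^1P\big(|W(j/n)+c\,m^\pi_\tau(j/n)|>b(j/n)\text{ for some }j\le n\big)\,d\tau . \tag{1}
$$
By symmetry, there is no linear term.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $n$ and every order $\pi$, we have $\Lambda_n(\pi)\le\Lambda_n(B)$.*

*(b) The limits $\Lambda_B=\lim\Lambda_n(B)$ and $\Lambda_F=\lim\Lambda_n(F)$ exist, and $\Lambda_B>0$. For $|c|\le2$,*
$$
|\mathcal P_B(c)-\alpha-\Lambda_Bc^2|\le \frac{c^4}{280},\qquad 0\le \mathcal P^*(c)-\mathcal P_B(c)\le\frac{c^4}{140}.
$$
*In particular, $(\mathcal P_B(c)-\alpha)/(\mathcal P^*(c)-\alpha)\to1$ as $c\to0$.*

*(c) If $b(r)=\lambda(1+2r)$, then $\Lambda_B/\Lambda_F\to7-3\ln2$ as $\alpha\to0$.*

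For a given shift in the mean, $c^2$ is proportional to $T$. The ratio in (c) is thus the ratio of the sample sizes that the two tests need for equal average power against small breaks.

*Remark 1.* The curvature depends on the random break function $g(r)=1_{\{r>\tau\}}$ only through $E[g(u)g(v)]=\min(u,v)$. Hence (a) also holds when $g$ is a Brownian motion, which is the random walk alternative of Nyblom (1989).

*Remark 2.* Part (a) fails without monotonicity of the boundary. Take $n=3$, and let $b(1/3)\to\infty$ and $b(2/3)=b(1)\to0$. In the notation of the Appendix, $\Lambda_3(\pi)$ becomes proportional to $R(\{\pi(1),\pi(2)\})/2+R(\{\pi(3)\})$. This is about $2.95$ for the forward order and $2.74$ for the backward order.

*Remark 3.* One-sided tests are much simpler, because their power increases with the drift. Since $\int_0^1h_\tau'(r)\,d\tau=r/2$ is increasing, the backward order maximizes the slope of average power at $c=0$, and the forward order minimizes it. Furthermore, the backward drift is at least the forward drift at time $r$ if and only if $r(1-r)\le\tau$. For $\tau\ge1/4$, the one-sided backward test therefore has at least the local power of the forward test, for every boundary and every $c>0$.

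## 4 Large breaks

As $c\to\infty$, only breaks near the ends of the sample can be missed. Define
$$
\kappa_0=\int_0^\infty P\big(|W(r)+y|\le b(r)\text{ for all }r\in[0,1]\big)\,dy,\qquad \kappa_1=(1-\alpha)\,b(1).
$$

**Theorem 2.** *Let Assumption 1 hold. Then $\kappa_1/\kappa_0>b(1)/b(0)$ and, as $c\to\infty$,*
$$
1-\mathcal P^*(c)=\frac{\kappa_0}{c}+\frac{\kappa_0+o(1)}{c\ln c},\qquad
1-\mathcal P_B(c)=\frac{\kappa_0}{c}+\frac{\kappa_1+o(1)}{c\ln c},\qquad
1-\mathcal P_F(c)=\frac{\kappa_1+o(1)}{c}.
$$
*The first expansion also holds for $1-\mathcal P_{Alt}(c)$.*

Thus $(1-\mathcal P_B(c))/(1-\mathcal P^*(c))\to1$. Under the linear boundary, the corresponding limit for the forward test exceeds three at every level. The theorem also shows that the backward order is not uniformly best: the alternating order has strictly higher average power for all sufficiently large $c$.

## 5 Multiple regression

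Consider $y_t=x_t'\beta_t+u_t$ with $k$ regressors and $\beta_t=\beta_0+T^{-1/2}\delta1_{\{t>\tau T\}}$. Let $\widehat C_T$ be the sample second moment matrix of the regressors, with limit $C$.

**Assumption 2.** With $\mathbf c=\sigma^{-1}C^{1/2}\delta$ and a $k$-dimensional standard Brownian motion $W^{(k)}$,
$$
\widehat\sigma^{-1}T^{-1/2}\widehat C_T^{-1/2}\sum_{t\le rT}x_tw_t\Rightarrow W^{(k)}(r)+\mathbf c\,h_\tau(r).
$$

This is the conclusion of Theorem 1 of Otto and Breitung (2023). As in their test, the maximum norm of the partial sums is compared with $b$, so the level is $1-(1-\alpha)^k$. A *block order* cuts $[0,1]$ into finitely many fixed intervals and visits them in any sequence, each in either direction.

**Theorem 3.** *Let Assumptions 1 and 2 hold. As $\mathbf c\to0$, the limiting average power of a block order is*
$$
1-(1-\alpha)^k+(1-\alpha)^{k-1}\Lambda\,\mathbf c'\mathbf c+O\big((\mathbf c'\mathbf c)^2\big),
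$$
*where $\Lambda\le\Lambda_B$, with equality for the backward order. If $\mathbf c=ce$ with fixed $e\ne0$ and $c\to\infty$, the limiting average miss probability of the backward order is $1+o(1)$ times its infimum over all block orders.*

## 6 Conclusion

Among all orders of cumulation, the backward order is optimal to leading order for small and for large breaks, at every level and for every boundary satisfying Assumption 1. For large breaks, the best possible further gain is of relative order $1/\ln c$, and the alternating order achieves it. These comparisons are within the class of CUSUM tests with a common boundary. We have not determined the best order for intermediate break sizes.

## A Appendix: Technical proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *For fixed $c$ and $\tau$, both the power of the test and the integrand of (1) equal $1-a(c\,m^\pi_\tau)+o(1)$, uniformly in $\pi$.*

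*Proof.* The variables $w_t/\sigma$ are independent and normal, with unit variance and means
$$
cT^{-1/2}\lfloor\tau T\rfloor\,(t(t-1))^{-1/2}1_{\{t>\tau T\}}.
$$
The Euclidean distance between this mean vector and $\big(c\sqrt n[h_\tau(s/n)-h_\tau((s-1)/n)]\big)_{s\le n}$ tends to zero. Hence so does the total variation distance between the two normal laws. Also, $\widehat\sigma$ is consistent and does not depend on $\pi$.

By Jensen's inequality,
$$
\int_0^1\big((m_\tau^\pi)'\big)^2\le\int_0^1(h_\tau')^2=\tau(1-\tau). \tag{2}
$$
Every sequence of orders therefore has a subsequence along which $m^\pi_\tau$ converges uniformly to some $m$ in the Cameron–Martin space. The variable $\sup_r|W(r)+cm(r)|/b(r)$ has no atoms. Along the subsequence, all three quantities thus converge to $1-a(cm)$. ∎

For the next three lemmas, let $S_j$ be a random walk with standard normal steps and $S_0=0$. Let $0<b_1\le\dots\le b_n<\infty$, and put $b_j=\infty$ for $j>n$. For $m=(m_0,\dots,m_n)$, define
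$$
\Psi(m)=P\big(|S_j+m_j-m_0|\le b_j,\ j=1,\dots,n\big).
$$
With $1_j$ the indicator of $[-b_j,b_j]$, define the even functions
$$
p_1=1_1\varphi,\qquad p_j=1_j\cdot(\varphi*p_{j-1}),\qquad q_j=1_j\cdot(\varphi*q_{j+1}),\qquad q_j\equiv1\ \ (j>n).
$$
Thus $p_j$ is the density of the killed walk, and $q_j$ is the probability of surviving from time $j$ onward.

On even functions, convolution with $\varphi$ acts through the kernel
$$
H(u,v)=\varphi(u-v)+\varphi(u+v)\propto\varphi(u)\varphi(v)\cosh(uv),\qquad u,v\ge0.
$$
This kernel is totally positive of order two, because $\ln\cosh(uv)$ has a nonnegative mixed derivative.

**Lemma 2.** *If $1\le i\le j$ and $|u|\le|v|$, then $p_i(u)q_j(v)\ge p_i(v)q_j(u)$.*

*Proof.* Write $p\preceq q$ for this relation. For even $q\ge0$ we have $\varphi\preceq\varphi*q$, since $(\varphi*q)(v)/\varphi(v)=\int\cosh(vy)e^{-y^2/2}q(y)\,dy$.

The relation is preserved when both functions are convolved with $\varphi$, by total positivity of $H$ and the Cauchy–Binet composition formula (Karlin, 1968). It is also preserved when $p$ is multiplied by $1_i$ and $q$ by $1_j$, because $b_i\le b_j$. Hence $p_1\preceq q_j$, and $p_{i-1}\preceq q_{j+1}$ implies $p_i\preceq q_j$. Induction on $i$ completes the proof. ∎

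**Lemma 3.** *Let $J_{ij}=\partial_i\partial_j\Psi(0)$ for $0\le i<j\le n$. Then $J_{ij}\ge0$ and*
$$
-m'\nabla^2\Psi(0)\,m=\sum_{i<j}J_{ij}(m_j-m_i)^2. \tag{3}
$$
*For $1\le t<n$ and every concave nondecreasing sequence $\chi$ with $\chi(0)=0$,*
$$
\sum_{j>t}J_{tj}\,\chi(j-t)\le\sum_{i<t}J_{it}\,\chi(t-i). \tag{4}
$$

*Proof.* Adding a constant to all $m_j$ does not change $\Psi$. The Hessian therefore has zero row sums, which gives (3).

The function $\Psi(m)$ is the integral of $\prod_j\varphi(x_j-x_{j-1})$ over $|x_j+m_j|\le b_j$, $j=1,\dots,n$, with $x_0=-m_0$. Hence, for $t\ge1$,
$$
\partial_t\Psi(m)=f_t(-b_t;m)-f_t(b_t;m). \tag{5}
$$
Here $f_t(\cdot\,;m)$ is the density of $S_t+m_t-m_0$ on the event that all other constraints hold.

We use the sign representation familiar from ferromagnetic chains (cf. Griffiths, 1967). Given the absolute values of the walk, the variables $\operatorname{sgn}(S_{j-1}S_j)$ are independent with means $\tanh|S_{j-1}S_j|\ge0$. This is read off from the factors $e^{x_{j-1}x_j}$ of the density, and it holds for any starting point.

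For $i\ge1$, $J_{ij}$ is a positive multiple of the mean of $\operatorname{sgn}(S_iS_j)$ given $|S_i|=b_i$, $|S_j|=b_j$ and the other constraints. It is therefore nonnegative. For $i=0$, let $m=(-x_0,0,\dots,0)$. Then $f_j(b_j;m)-f_j(-b_j;m)$ is nonnegative for $x_0>0$ and vanishes at $x_0=0$. Its derivative there is $J_{0j}$, so $J_{0j}\ge0$.

It suffices to prove (4) for $\chi(L)=\min(L,\ell)$ with $\ell\in\mathbb N$. Let $E_t$ denote expectation given $S_t=b_t$ and $|S_j|\le b_j$ for all $j$. Differentiate (5) at zero in the direction $m_j=\max(-\ell,\min(j-t,\ell))$. The score in this direction is $S_{(t+\ell)\wedge n}-S_{(t-\ell)\vee0}$, so
$$
\sum_{i<t}J_{it}\chi(t-i)-\sum_{j>t}J_{tj}\chi(j-t)=2f_t(b_t;0)\,E_t\big[S_{t+\ell}-S_{(t-\ell)\vee0}\big].
$$
We have used that steps after time $n$ have conditional mean zero. The sign representation gives
$$
E_tS_{t\pm\ell}=E_t\Big[|S_{t\pm\ell}|\prod_{i=1}^\ell\tanh\big|S_{t\pm(i-1)}S_{t\pm i}\big|\Big], \tag{6}
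$$
where $\ell<t$ for the minus sign. In particular $E_tS_{t+\ell}\ge0$, which settles the case $\ell\ge t$.

Now let $\ell<t$. Under $E_t$, the sequences $(|S_{t-i}|)_{i\le\ell}$ and $(|S_{t+i}|)_{i\le\ell}$ are Markov chains started at $b_t$. Their transition densities at step $i$ are proportional to $H(u,v)p_{t-i}(v)$ and $H(u',v)q_{t+i}(v)$, respectively. If $u\le u'$, the second is larger in the likelihood ratio order, by Lemma 2 and total positivity of $H$. The chains can therefore be coupled so that $|S_{t-i}|\le|S_{t+i}|$ for all $i\le\ell$. The integrand of (6) is nondecreasing in the absolute values, so $E_tS_{t-\ell}\le E_tS_{t+\ell}$. ∎

**Lemma 4.** *If $0=m_0\le m_1\le\dots\le m_n=y$, then $\Psi(m)\ge\Psi(0,y,\dots,y)$.*

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is log-concave. Its minimum over the simplex in question is thus attained at a vertex $m^{(t)}$, where $m_j^{(t)}=y1_{\{j\ge t\}}$. We show that $\Psi(m^{(t)})\le\Psi(m^{(t+1)})$ for $1\le t<n$.

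The two vertices differ only at time $t$. Condition on $u=S_{t-1}$ and $v=S_{t+1}+y$. Let $\varphi_2$ be the $N(0,2)$ density, let $\xi\sim N(0,1/2)$, and put
$$
\omega(x)=P\big(|\xi+(x-y)/2|\le b_t\big)-P\big(|\xi+(x+y)/2|\le b_t\big).
$$
With $p_0$ read as the point mass at zero,
$$
\Psi(m^{(t+1)})-\Psi(m^{(t)})=\iint p_{t-1}(u)\,q_{t+1}(v)\,\varphi_2(v-u-y)\,\omega(u+v)\,du\,dv .
$$
The function $\omega$ is odd and nonnegative on $[0,\infty)$. Averaging over $(u,v)\mapsto(-u,-v)$ replaces the last two factors by
$$
D(u,v)=\tfrac12\big[\varphi_2(v-u-y)-\varphi_2(v-u+y)\big]\,\omega(u+v).
$$
This kernel is antisymmetric. It is nonnegative for $|u|\le|v|$, since $v-u$ and $v+u$ then have the same sign. For $t=1$ we have $u=0$, and the claim follows. For $t>1$ the integral equals
$$
\iint_{|u|\le|v|}D(u,v)\big[p_{t-1}(u)q_{t+1}(v)-p_{t-1}(v)q_{t+1}(u)\big]\,du\,dv,
$$
which is nonnegative by Lemma 2. ∎

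We now turn to the alternatives. Let
$$
\gamma(u,v)=\frac{\min(u,v)^2}{\max(u,v)},\qquad\text{so that}\quad\int_0^1h_\tau'(u)h'_\tau(v)\,d\tau=\frac{\gamma(u,v)}3\quad(0<u,v\le1).
$$
The kernel $\gamma$ decreases in its larger argument. It increases under translation, because
$$
(\partial_u+\partial_v)\gamma(u,v)=1-(v-u)^2/v^2\ge0\qquad(u\le v). \tag{7}
$$
For finite $A\subset\mathbb N$, let $R(A)$ be the integral of $\gamma$ over $\big(\bigcup_{s\in A}(s-1,s]\big)^2$. Let $\rho(z,L)$ be its integral over $[z,z+L]^2$. For integers $z$ and $L$, we have $\rho(z,L)=R(\{z+1,\dots,z+L\})$.

**Lemma 5.** *There are functions $\phi_L:\mathbb N\to\mathbb R$, $L\ge0$, such that the following holds for $F_L(u,s)=\phi_L(s)-\phi_L(u)$, $1\le u\le s$.*

*(i) For integers $z,L\ge0$, $\sum_{s=z+1}^{z+L}\phi_L(s)=\rho(z,L)$. In particular, $F_L(z,z+L)=\rho(z,L)-\rho(z-1,L)$ for $z\ge1$.*

*(ii) The map $L\mapsto F_L(u,s)$ is concave, vanishes at zero, and is nondecreasing on $[0,s-1]$.*

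*(iii) For $K\le L$, the difference $F_L(u+z,s+z)-F_K(u+z,s+z)$ is nondecreasing in $z$.*

*Proof.* By homogeneity, $\rho(z,L)=L^3\varrho(z/L)$ with $\varrho=\rho(\cdot,1)$. From (7),
$$
\varrho'(x)=1-\frac23\int_0^1\frac{v^3}{(x+v)^2}\,dv,\qquad\varrho''(x)=\frac43\int_0^1\frac{v^3}{(x+v)^3}\,dv .
$$
The function $\varrho''$ is positive, bounded, convex and $O(x^{-3})$. Hence
$$
\psi(x)=1-\sum_{i=0}^\infty\varrho''(x+i)
$$
is bounded and concave on $[0,\infty)$. It satisfies $\psi\le1$ and $\int_x^{x+1}\psi=\varrho'(x)$. Set $F_0=0$ and
$$
F_L(u,s)=\int_0^1\int_{u-\theta}^{s-\theta}L\,\psi(x/L)\,dx\,d\theta .
$$
This is additive over adjacent intervals, so it determines $\phi_L$ up to a constant. For integers $z,L\ge1$,
$$
F_L(z,z+L)=\int_0^1L^2\varrho'\big((z-\theta)/L\big)\,d\theta=\rho(z,L)-\rho(z-1,L).
$$
Choosing the constant so that (i) holds at $z=0$ proves (i).

Next, $\partial_L[L\psi(x/L)]=\zeta(x/L)$, where $\zeta(x)=\psi(x)-x\psi'(x)$. The function $\zeta$ is nondecreasing because $\psi$ is concave. This gives (iii) and the concavity in (ii).

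Finally, let $L\le s-1$ and $u<s$. The endpoints of $[(u-\theta)/L,(s-\theta)/L]$ are at least $0$ and $1$, respectively. The mean of $\zeta$ over this interval is therefore at least
$$
\int_0^1\zeta=2\varrho'(0)-\psi(1)\ge\tfrac43-1>0.
$$
Hence $\partial_LF_L(u,s)\ge0$. ∎

For a set $V=\{v_1<\dots<v_d\}\subset\mathbb N$ and an integer $L\ge0$, define
$$
\chi_V(L)=\sum_{u=1}^d\ \max_{K\in\{0,\dots,L\}}F_K(u,v_u).
$$
The running maximum of a concave sequence is concave. Thus $\chi_V$ is concave and nondecreasing, with $\chi_V(0)=0$. It vanishes identically if $V=\{1,\dots,d\}$ or $V=\emptyset$.

**Lemma 6.** *Let $A,V\subset\mathbb N$ be disjoint, with $|A|=L\ge1$ and $|V|=d$. Then*
$$
R(A)-\rho(d,L)\le\chi_{A\cup V}(L)-\chi_V(L).
$$

*Proof.* For $u\le s$, $z\ge1$ and $0\le j\le L$, put
$$
X(u,s)=\max_{K\in\{0,\dots,L\}}F_K(u,s)-F_L(u,s),\qquad Y(z,j)=F_L(z+j,z+L)-F_{L-j}(z+j,z+L).
$$
Then $X\ge0$, and $X(u,s)\le X(u,v)+X(v,s)$ for $u\le v\le s$. By Lemma 5(ii) and (iii), $Y$ is nonnegative and nondecreasing in $z$. Also $Y(z,L)=0$.

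*Step 1.* Let $j_z$ be the number of elements of $A$ below the $z$th smallest element of $\mathbb N\setminus A$. We claim that
$$
\sum_{s\in A}\phi_L(s)-R(A)\ge\sum_{z\ge1}Y(z,j_z). \tag{8}
$$
The left side vanishes for the set $\{1,\dots,L\}$. Transform this set into $A$ in stages $z=1,2,\dots$. At stage $z$, the top $L-j_z$ elements occupy $z+j_z,\dots,z+L-1$, and we move them up by one.

This changes $\sum\phi_L$ by $F_L(z+j_z,z+L)$. In $R$, the contribution of the moving block changes by $F_{L-j_z}(z+j_z,z+L)$, by Lemma 5(i). The cross terms with the resting elements decrease, since $\gamma$ decreases in its larger argument. Summing over the stages gives (8).

*Step 2.* We claim that
$$
X(z,z+j)\le Y(z,j). \tag{9}
$$
For integers $K\ge j$, let $N_K=F_K(z,z+K)-F_{K-j}(z+j,z+K)$. By Lemma 5(i), $N_K$ is the integral of $\gamma(u+1,v+1)-\gamma(u,v)$ over
$$
[z-1,\,z-1+K]^2\setminus[z-1+j,\,z-1+K]^2 .
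$$
The integrand is nonnegative by (7), and the region grows with $K$. Hence $N_K$ is nondecreasing. Lemma 5(ii) now gives
$$
\begin{aligned}
F_K(z,z+j)&=F_K(z,z+K)-F_K(z+j,z+K)\le N_K &&(j\le K\le L),\\
F_K(z,z+j)&\le F_j(z,z+j)=N_j &&(K<j).
\end{aligned}
$$
Both bounds are at most $N_L=F_L(z,z+j)+Y(z,j)$. This proves (9).

*Step 3.* Write $A\cup V=\{s_1<\dots<s_{d+L}\}$. By Lemma 5(i),
$$
\chi_{A\cup V}(L)-\chi_V(L)=\sum_{s\in A}\phi_L(s)-\rho(d,L)+\sum_{u=1}^{d+L}X(u,s_u)-\sum_{u=1}^dX(u,v_u). \tag{10}
$$
Suppose that $v_u$ is the $z$th smallest element of $\mathbb N\setminus A$. Then $z\ge u$ and $v_u=s_{u+j_z}$. Subadditivity of $X$, inequality (9) and monotonicity of $Y$ yield
$$
X(u,v_u)\le X(u,u+j_z)+X(u+j_z,v_u)\le Y(z,j_z)+X(u+j_z,s_{u+j_z}).
$$
Distinct values of $u$ give distinct values of $z$ and of $u+j_z$. Since $X$ and $Y$ are nonnegative,
$$
\sum_{u=1}^dX(u,v_u)\le\sum_{z\ge1}Y(z,j_z)+\sum_{u=1}^{d+L}X(u,s_u).
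$$
Together with (8) and (10), this proves the lemma. ∎

### A.2 Main proofs

#### Proof of Theorem 1

(a) Apply Lemma 3 with $b_j=\sqrt n\,b(j/n)$. By (3) and homogeneity of $\gamma$,
$$
\Lambda_n(\pi)=\frac1{6n^2}\sum_{0\le i<j\le n}J_{ij}\,R\big(\{\pi(i+1),\dots,\pi(j)\}\big).
$$
For the backward order, the last factor is $\rho(n-j,j-i)$.

Let $\chi_t=\chi_{V_t}$ with $V_t=\{\pi(t+1),\dots,\pi(n)\}$, so that $\chi_0=\chi_n=0$. Apply Lemma 6 with $V=V_j$ and $A=V_i\setminus V_j$. Since $J_{ij}\ge0$,
$$
\begin{aligned}
6n^2\big[\Lambda_n(\pi)-\Lambda_n(B)\big]&\le\sum_{i<j}J_{ij}\big[\chi_i(j-i)-\chi_j(j-i)\big]\\
&=\sum_{t=1}^{n-1}\Big[\sum_{j>t}J_{tj}\,\chi_t(j-t)-\sum_{i<t}J_{it}\,\chi_t(t-i)\Big].
\end{aligned}
$$
Every bracket in the last line is nonpositive by (4).

(b) Let $Z\sim N(0,I_n)$, and let $\mu$ be the mean vector of the standardized steps in (1). By (2), $x=\mu'\mu\le c^2\tau(1-\tau)\le1$. The rejection region is symmetric, so its probability is the expectation of $e^{-x/2}\cosh(\mu'Z)$ over that region.

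The Hermite expansion of this function is $1+((\mu'Z)^2-x)/2$ plus a centered remainder with variance
$$
\cosh x-1-x^2/2\le x^4/23.
$$
By Cauchy–Schwarz, the remainder contributes at most $x^2/(2\sqrt{23})$ in absolute value. Since $\int_0^1\tau^2(1-\tau)^2d\tau=1/30$, expression (1) differs by at most $c^4/280$ from its null value plus $\Lambda_n(\pi)c^2$.

This bound is uniform in $n$ and $\pi$. For the orders $B$ and $F$, expression (1) converges for every $c$ by Lemma 1. Hence $\Lambda_n(B)$ and $\Lambda_n(F)$ converge. The displayed bounds of the theorem follow from (a), Lemma 1 and dominated convergence in $\tau$.

It remains to show that $\Lambda_B>0$. The quadratic form (3) is convex, and the mean of $m_\tau^\pi(r)$ over all $\pi$ is $r\,h_\tau(1)$. Part (a), Jensen's inequality and $\int_0^1h_\tau(1)^2d\tau=2/27$ give
$$
\Lambda_B\ge\tfrac1{27}\,E\big[(1-W(1)^2)\,1_{\{|W|\le b\}}\big].
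$$
By Anderson's (1955) inequality, $P(|W|\le b\mid W(1)=x)$ is nonincreasing in $|x|$. It is positive near zero and vanishes for $|x|>b(1)$. The expectation is therefore positive.

(c) Let $m_\tau$ be the limiting drift of either order, and let $\Lambda$ be its limiting curvature. By the Cameron–Martin formula,
$$
\frac{2\Lambda}{\alpha}=E\big[G(W)\mid\text{rejection}\big]-\frac16,\qquad G(W)=\int_0^1\Big(\int_0^1m_\tau'\,dW\Big)^2d\tau .
$$
The functions $m_\tau'$ are uniformly bounded and have uniformly bounded variation. Hence $G$ is a continuous quadratic functional for the supremum norm.

Among paths that start at zero and reach $\pm(1+2r)$, the energy $\frac12\int(f')^2$ is minimized only by $f(r)=\pm4\min(r,1/2)$, with value $4$. By Schilder's (1966) large deviation theorem, $\alpha=e^{-(4+o(1))\lambda^2}$, and the law of $W/\lambda$ given rejection concentrates at these two paths. The bound $P(\sup|W|>x\lambda)\le2e^{-x^2\lambda^2/2}$ gives uniform integrability. Therefore
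$$
\frac{2\Lambda}{\alpha\lambda^2}\to16\int_0^1m_\tau(1/2)^2\,d\tau .
$$
The integral equals $1/108$ for the forward order and $(7-3\ln2)/108$ for the backward order. ∎

#### Proof of Theorem 2

For $y\ge0$, let $a_0(y)$ be the integrand in the definition of $\kappa_0$, and let
$$
a_1(y)=P\big(|W|\le b\text{ on }[0,1],\ |W(1)+y|\le b(1)\big).
$$
By symmetry, $\int_0^\infty a_1=E[(b(1)-W(1))1_{\{|W|\le b\}}]=\kappa_1$. Anderson's inequality gives $a_0\le1-\alpha$. Moreover, $a_0(y)$ tends to zero as $y\uparrow b(0)$ and vanishes beyond $b(0)$. Hence $\kappa_0<(1-\alpha)b(0)$, which is the first assertion.

Let $m$ be continuous and nondecreasing, with $m(0)=0$ and $m(1)=y$. Lemma 4, applied on dyadic grids, gives the first of the inequalities
$$
a_0(y)\le a(m)\le P\big(|W(1)+y|\le b(1)\big). \tag{11}
$$
Along a sequence of such functions with fixed $y$,
$$
a(m)\to a_0(y)\ \text{ if }m\to y\text{ on }(0,1],\qquad a(m)\to a_1(y)\ \text{ if }m\to0\text{ on }[0,1). \tag{12}
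$$
For the first limit, use (11) as the lower bound. For the upper bound, keep only the constraints on $[\epsilon,1]$ and let $\epsilon\to0$. For the second limit, the indicators converge almost surely. Indeed, if $W(1)$ and $W(1)+y$ lie strictly inside the boundary, then so does $W+m$ on a neighborhood of $1$ that does not depend on $m$.

For every order, the drift $c\,m_\tau$ increases from zero to $y=c\tau\ln(1/\tau)$. Put $\eta=c^{-1/2}$, and split $\int_0^1a(cm_\tau)\,d\tau$ into three parts.

*Central dates.* For $\tau\in[\eta,1-\eta]$ we have $y\ge\sqrt c/2$. By (11), this part is exponentially small in $c$.

*Late dates.* For $\tau>1-\eta$, change variables to $y$, with $|d\tau|=(1+O(\eta))\,dy/c$. For the forward order, (11), (12) and dominated convergence give the contribution $(\kappa_1+o(1))/c$.

For the backward and alternating orders, $cm_\tau=y$ on $[2\eta,1]$. Thus
$$
a_0(y)\le a(cm_\tau)\le P\big(|W+y|\le b\text{ on }[2\eta,1]\big).
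$$
For a given path, the values of $y$ with $|W+y|\le b$ on a time set $I$ form the possibly empty interval $[\max_I(-b-W),\,\min_I(b-W)]$. Replacing $I=[0,1]$ by $[2\eta,1]$ moves each endpoint by at most the sum of the oscillations of $W$ and $b$ on $[0,2\eta]$. This sum has expectation $O(\sqrt\eta)$. Late dates therefore contribute $\kappa_0/c+O(c^{-5/4})$ for both orders.

*Early dates.* For $\tau<\eta$, we have $d\tau=dy/[c(\ln(1/\tau)-1)]$. The factor $\ln c/(\ln(1/\tau)-1)$ is at most $3$ for large $c$, and it tends to $1$ for fixed $y>0$. For fixed $y>0$ we also have $c\tau\to0$, so $c\,h_\tau(r)\to y$ for every $r>0$.

Hence $cm_\tau\to y$ on $(0,1]$ for the forward and alternating orders, while $cm_\tau\to0$ on $[0,1)$ for the backward order. By (11), (12) and dominated convergence, the contribution is $(\kappa_0+o(1))/(c\ln c)$ in the first two cases and $(\kappa_1+o(1))/(c\ln c)$ in the last.

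Adding the three parts gives the expansions for $F$, $B$ and $Alt$. Finally, Lemma 1 and (11) imply
$$
\int_0^1a_0\big(c\tau\ln(1/\tau)\big)\,d\tau\le1-\mathcal P^*(c)\le1-\mathcal P_{Alt}(c).
$$
By the same changes of variables, the left side equals $\kappa_0/c+(\kappa_0+o(1))/(c\ln c)$. ∎

#### Proof of Theorem 3

Rearranging and reversing finitely many blocks of Brownian increments gives another Brownian motion. By Assumption 2 and the continuous mapping theorem, the acceptance probability of a block order converges to $\prod_{l=1}^ka(\mathbf c_lm_\tau)$. Here $m_\tau$ is the limiting drift of the same order in the model of Section 2.

As in the proof of Theorem 1(b), $a(xm_\tau)=1-\alpha-\Lambda(\tau)x^2+O(x^4)$ uniformly in $\tau$, with $\Lambda(\tau)$ bounded. That theorem gives $\Lambda=\int_0^1\Lambda(\tau)\,d\tau\le\Lambda_B$. Multiplying the $k$ expansions proves the first claim.

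For the second claim, (11) and symmetry bound the product below by $\prod_la_0(|e_l|y)$ for every block order, where $y=c\tau\ln(1/\tau)$. Split the dates as in the proof of Theorem 2. The integral of this bound over $\tau$ is
$$
\frac{1+o(1)}c\int_0^\infty\prod_{l=1}^ka_0(|e_l|y)\,dy .
$$
For the backward order, late dates contribute the same amount by (11) and (12), and all other dates contribute $O(1/(c\ln c))$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

Bischoff, W. (2016). On designs for recursive least squares residuals to detect alternatives. arXiv:1606.08596.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37, 149–192.

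Chernoff, H. and Zacks, S. (1964). Estimating the current mean of a normal distribution which is subjected to changes in time. *Ann. Math. Statist.* 35, 999–1018.

Griffiths, R. B. (1967). Correlations in Ising ferromagnets. I. *J. Math. Phys.* 8, 478–483.

Janssen, A. (1995). Principal component decomposition of non-parametric tests. *Probab. Theory Related Fields* 101, 193–209.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Lafond, M., El-Mabrouk, N., Huber, K. T. and Moulton, V. (2018). The complexity of comparing multiply-labelled trees by extending phylogenetic-tree metrics. arXiv:1803.05866.

Laurent, M. and Seminaroti, M. (2015). The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure. *Oper. Res. Lett.* 43, 103–109.

Milbrodt, H. and Strasser, H. (1990). On the asymptotic power of the two-sided Kolmogorov–Smirnov test. *J. Statist. Plann. Inference* 26, 1–23.

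Nyblom, J. (1989). Testing for the constancy of parameters over time. *J. Amer. Statist. Assoc.* 84, 223–230.

Otto, S. and Breitung, J. (2023). Backward CUSUM for testing and monitoring structural change with an application to COVID-19 pandemic data. *Econometric Theory* 39, 659–692. arXiv:2003.02682.

Ploberger, W. and Krämer, W. (1990). The local power of the CUSUM and CUSUM of squares tests. *Econometric Theory* 6, 335–347.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Schilder, M. (1966). Some asymptotic formulas for Wiener integrals. *Trans. Amer. Math. Soc.* 125, 63–85.
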